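# How Rare Must a Sensitive Value Be? $r$-Robust Anonymization over Many Attribute Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucketized table is $r$-robust, in the sense of Wong, Fu, Wang, Xu, Pei and Yu, if an adversary who knows the distribution of sensitive values for each signature of an attribute set cannot link anyone to a sensitive value with probability above $1/r$. We ask when this can be achieved for $K\ge2$ attribute sets at once, with $r\ge2$ an integer.

Suppose that there is one sensitive value and that all other values are published as one neutral value. Suppose also that every signature is matched by at least $D$ neutral tuples, and by at least $D$ of them per sensitive tuple. If $D\ge rK^2+(r-1)K$, a near-linear-time algorithm always finds an $r$-robust bucketization with groups of at most $rK+1$ tuples. If no attribute set contains another and $D<(r-1)K^2$, there are tables and distributions with no $r$-robust bucketization at all.

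Accurate knowledge does not remove the obstacle. For such attribute sets and $D<(r-1)\lfloor K^2/4\rfloor$, distributions with arbitrarily small positive error can force one group to hold a constant fraction of the table. For a large number $K$ of single attributes and $D\le c_0rK^2/\log K$, with $c_0>0$ absolute, exact table frequencies can force the same.

## 1 Introduction

A data publisher who adopts a privacy model needs to know whether a given table can be released under it, and at what cost. For $l$-diversity both answers are simple. A table can be made $l$-diverse exactly when no sensitive value occurs in more than a $1/l$ fraction of the tuples. Under this *eligibility condition*, groups of fewer than $2l$ tuples suffice [3, 4].

Wong et al. [1] introduced $r$-robustness to resist an adversary who knows how the risk of a sensitive value depends on quasi-identifier (QI) attributes. The adversary may use any of several attribute sets, so a single partition must withstand all of them. Their algorithm ART merges groups until the members of each group have similar risks under every attribute set. They do not determine when a solution exists or how large its groups must be. Two examples show the difficulty.

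**Example 1 (Two attribute sets).** Let $r=2$, and let the adversary know the frequencies in Table 1 for either Job or Town.

| Name | Job | Town | Disease |
|---|---|---|---|
| Ann | Miner | North | Cancer |
| Ben | Miner | South | Not cancer |
| Cleo | Clerk | North | Not cancer |
| Dan | Clerk | South | Not cancer |

*Table 1: A table with one patient.*

The group {Ann, Ben} is safe against Job. It exposes Ann to an adversary who uses Town, because nobody in the South has cancer. The group {Ann, Ben, Cleo} is 2-robust against both attributes. Its members do not have similar risks under either attribute, and ART rejects it. ∎

**Example 2 (Competition).** Nine healthy people fill a grid of three jobs and three towns. Each of these jobs also has one patient who lives elsewhere, and each of these towns has one patient with another job. The adversary assigns risks of very different orders of magnitude to the three jobs, and likewise to the three towns. All other jobs and towns are thought far safer still.

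A 2-robust group then needs two members in its riskiest job and two in its riskiest town. Each patient uses up two of the nine healthy people, so the six patients cannot all be hidden. ∎

With $K$ attribute sets, each patient may need about $rK$ companions, and $K$ populations of patients may compete for the same companions. We show that these two costs multiply, and that nothing worse happens.

Throughout, the non-sensitive values are published as one neutral value. The parameter $D$ measures how many neutral tuples each signature has per sensitive tuple (Definition 2). For a single attribute set and one sensitive value, $D\ge r-1$ suffices, since each signature can be treated separately. For one sensitive value and $K\ge2$ attribute sets, none containing another, our contributions are as follows.

First, $D\ge rK^2+(r-1)K$ guarantees an $r$-robust bucketization with groups of at most $rK+1$ tuples, and we find one in near-linear time (Theorem 1). Twice this value of $D$ suffices for existence with any number of sensitive values (Theorem 2).

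Second, neither bound can be improved much. However large $D$ is, a group of $(r-1)K+1$ tuples can be necessary, and ART can fail to find any solution (Theorem 3). For $D<(r-1)K^2$ there may be no solution to find (Theorem 4). The eligibility threshold is thus $rK^2$ up to a factor $1+O(1/r+1/K)$.

Third, the quadratic cost persists under accurate knowledge, which is the case emphasized in [1]. For $D<(r-1)\lfloor K^2/4\rfloor$, knowledge with arbitrarily small positive error can force a group of $\Omega(n)$ tuples in a table of $n$ tuples (Theorem 5). For exact frequencies and many single attributes, we prove this with the loss of a factor $O(\log K)$ in $D$ (Theorem 6).

## 2 Problem Definition

Let $T$ be a table of $n$ tuples. Each tuple carries either a sensitive value or the neutral value $\bar x$, and is called *sensitive* or *neutral* accordingly. This is the "Heart Disease / Not Heart Disease" setting of [1, 2]. A *bucketization* partitions $T$ into groups. For each group it publishes the QI values of the members and, separately, the multiset of their sensitive and neutral values.

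Let $\mathcal G$ be a family of $K$ sets of QI attributes, of which $W$ are maximal under inclusion. If no set contains another, then $W=K$. A *signature* $s$ of $\mathcal A\in\mathcal G$ is a combination of values on $\mathcal A$ that occurs in $T$. The tuples matching $s$ form an *$\mathcal A$-class*.

The *QI-based distribution* of $\mathcal A$ gives a probability $p(s:y)$ for each signature $s$ and value $y$. We assume that $p(s:\bar x)>0$, and that $p(s:x)>0$ whenever the class of $s$ contains the value $x$.

A *possible world* of a group assigns its published values to its members. The weight of a world is the product of the corresponding probabilities $p(s:y)$. The linkage probability $p_{\mathcal A}(t:x)$ is the share of the total weight carried by the worlds in which $t$ receives $x$.

**Definition 1 ($r$-robustness [1]).** Let $r\ge2$ be an integer. A group is *$r$-robust* if $p_{\mathcal A}(t:x)\le1/r$ for every member $t$, every sensitive value $x$ and every $\mathcal A\in\mathcal G$. A bucketization is $r$-robust if all its groups are.

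As in [1], the adversary uses one attribute set at a time and does not reason about the publisher's algorithm.

**Definition 2 (Eligibility).** Let $D\ge1$ be an integer. The table is *$D$-eligible* if every class of every $\mathcal A\in\mathcal G$ contains at least $D\max(1,a)$ neutral tuples, where $a$ is its number of sensitive tuples.

The minimum class size reflects the restriction in [1, 2] to attribute sets with large samples. It is enough to check eligibility for the maximal sets, because every other class is a disjoint union of classes of a maximal set.

**Definition 3 (Accuracy).** Suppose that $x$ is the only sensitive value, and let $\chi$ be the indicator of the sensitive tuples. The distributions are *$\varepsilon$-accurate* if there are individual risks $\pi(t)\in[0,1]$ such that every $p(s:x)$ is the mean of $\pi$ over the class of $s$, and
$$\sum_{t\in T}|\pi(t)-\chi(t)|\le\varepsilon .$$
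They are *exact* if $\varepsilon=0$, that is, if they equal the frequencies in $T$.

If individuals receive $x$ independently with probabilities $\pi(t)$, then $T$ itself is the outcome with probability at least $1-\varepsilon$.

Our problem is to determine which values of $D$ guarantee an $r$-robust bucketization, and how small its groups can be.

## 3 Probability Formulation

Fix an attribute set $\mathcal A$ and a sensitive value $x$. The *odds* of a tuple $t$ matching signature $s$ are
$$o(t)=p(s:x)/p(s:\bar x).$$

Consider a group $L$ with $c$ copies of $x$ and no other sensitive value. A possible world is a $c$-subset $S\subseteq L$, with weight proportional to $\prod_{t\in S}o(t)$. In particular, for $c=1$,
$$p_{\mathcal A}(t:x)=\frac{o(t)}{\sum_{t'\in L}o(t')}.\tag{1}$$

Our lower bounds must also cover groups with many sensitive tuples. The next lemma shows that such groups save nothing when the odds have a large gap.

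**Lemma 1.** *Let $L$ be an $r$-robust group with $c\ge1$ copies of $x$ and no other sensitive value. Let $H\subseteq L$ be nonempty. Suppose that, for some $b>0$, every member of $H$ has odds at least $b$, and*
$$\sum_{t\in L\setminus H}o(t)\le \frac b{rc}.$$
*Then $|H|\ge rc$.*

**Proof.** Put $\gamma=1/(rc)$. Let $Y=|S\cap H|$ for a random possible world $S$, and let $w_j$ be the total weight of the worlds with $Y=j$.

From such a world, replace some $u\in S\setminus H$ by some $v\in H\setminus S$. There are $(c-j)(|H|-j)$ ways to do this. The old weight is at most $o(u)/b$ times the new weight. In each resulting world there are $j+1$ candidates for $v$, and the candidates for $u$ have total odds at most $\gamma b$. Hence
$$(c-j)(|H|-j)\,w_j\le\gamma(j+1)\,w_{j+1}.$$
Summing over $j$ gives $\mathbb E[(c-Y)(|H|-Y)]\le\gamma\,\mathbb EY$.

Let $\lambda=\min(c,|H|)$. Then $(c-Y)(|H|-Y)\ge\lambda-Y$, and robustness gives $\mathbb EY\le|H|/r$. Therefore
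$$\lambda\le(1+\gamma)|H|/r.$$
Since $1+\gamma<r$, we have $\lambda<|H|$, so $\lambda=c$. It follows that $|H|\ge rc/(1+\gamma)>rc-1$. ∎

## 4 Algorithm for Data Publishing

By (1), a group with one sensitive tuple is $r$-robust if, under each attribute set, its largest odds are attained $r$ times. It does not matter how low the other odds are. The difficulty is that a companion added for one attribute set may have the largest odds under another. We therefore draw all companions from a pool in which every class that is represented at all has at least $r$ members.

### 4.1 Theoretical Property

Call the classes of the $W$ maximal attribute sets *fine*. Each tuple lies in $W$ fine classes, one for each maximal set.

**Definition 4 (Core).** Let $Z$ be a set of neutral tuples. Its *core* $C(Z)$ is the largest set of neutral tuples that avoids $Z$ and meets every fine class in either zero or at least $r$ tuples. A sensitive tuple is *blocked* by $Z$ if one of its fine classes is disjoint from $C(Z)$.

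The core is found by peeling. Start with the neutral tuples outside $Z$. While some fine class has between $1$ and $r-1$ remaining tuples, delete them. No tuple of a set with the required property is ever deleted, so the result is $C(Z)$. Enlarging $Z$ can only shrink the core.

**Lemma 2.** *If $T$ is $D$-eligible and $D>(r-1)W$, then the number of sensitive tuples blocked by $Z$ is at most*
$$\frac{W|Z|}{D-(r-1)W}.$$

**Proof.** Consider the fine classes disjoint from $C(Z)$. Let $w$ be the sum of $\max(1,a)$ over these classes, where $a$ is the number of sensitive tuples in the class. At most $w$ tuples are blocked.

Each peeling step empties a different one of these classes and deletes at most $r-1$ tuples. So at most $|Z|+(r-1)w$ neutral tuples lie outside the core.

The classes under consideration contain at least $Dw$ neutral tuples, counted with multiplicity. All of these lie outside the core, and each is counted at most $W$ times. Hence $Dw\le W(|Z|+(r-1)w)$, which gives the bound. ∎

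**Lemma 3.** *Let $x$ be a sensitive value and suppose that $C(Z)\ne\emptyset$. There is a set $Q\subseteq C(Z)$ with $r\le|Q|\le rK$ such that $Q\cup\{u\}$ is $r$-robust for every tuple $u$ of value $x$ that is not blocked by $Z$.*

**Proof.** For each $\mathcal A\in\mathcal G$, take a tuple of $C(Z)$ with the largest odds for $x$ under $\mathcal A$. Its $\mathcal A$-class contains one of its fine classes, and hence contains at least $r$ tuples of $C(Z)$. Put $r$ of them into $Q$.

If $u$ is not blocked, its $\mathcal A$-class meets $C(Z)$. Its odds, which are positive, are therefore at most those of the $r$ chosen tuples. The same bound holds for every member of $Q$. Now apply (1). ∎

### 4.2 Algorithm PEEL

Suppose that there is one sensitive value. The set $Q$ in Lemma 3 does not depend on $u$. We can therefore form all the sets of companions first and decide afterwards whom they hide.

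- **Step 1 (Peeling).** Put $Z_0=\emptyset$. For $j=1,2,\dots$, while $C(Z_{j-1})\neq\emptyset$, obtain $Q_j$ by applying Lemma 3 to $Z_{j-1}$, and put $Z_j=Z_{j-1}\cup Q_j$. The *deadline* of a sensitive tuple is the first $j$ for which $Z_j$ blocks it.
- **Step 2 (Assignment).** List the sensitive tuples $u_1,u_2,\dots$ by nondecreasing deadline. Publish the groups $Q_i\cup\{u_i\}$, and publish every unused neutral tuple as a singleton.

**Theorem 1.** *Suppose that $T$ has one sensitive value and is $D$-eligible with*
$$D\ge W(rK+r-1).$$
*For any QI-based distributions, PEEL outputs an $r$-robust bucketization with groups of at most $rK+1$ tuples. Given the classes and their odds, it runs in $O(Kn\log n)$ time.*

**Proof.** Every sensitive tuple has a deadline, because Step 1 ends with an empty core. Since $|Z_j|\le rKj$, Lemma 2 shows that $Z_j$ blocks at most $j$ tuples.

If $u_i$ has deadline $j$, then $Z_j$ blocks $u_1,\dots,u_i$, so $j\ge i$. Thus $Q_i$ exists and $Z_{i-1}$ does not block $u_i$. By Lemma 3, the group $Q_i\cup\{u_i\}$ is $r$-robust. The sets $Q_i$ are disjoint, and neutral singletons are trivially $r$-robust.

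For the running time, sort the neutral tuples by odds under each attribute set. Scan each sorted list once over the whole run, skipping deleted tuples. Keep a linked list of the surviving tuples in each fine class, and record deadlines when a class becomes empty. Each deletion updates $W$ lists. There are at most $n/r$ rounds, each selecting at most $rK$ tuples. All work other than sorting takes $O(Kn)$ time. ∎

### 4.3 Several Sensitive Values

With several sensitive values, the companions depend on the tuple to be hidden. Lemmas 2 and 3 then verify a hypergraph matching condition.

Consider a hypergraph with disjoint vertex sets $U$ and $V$, in which every edge has one vertex in $U$ and $e$ vertices in $V$. For $S\subseteq U$, let $\tau(S)$ be the least size of a subset of $V$ that meets every edge meeting $S$. Haxell [10] proved that if $\tau(S)>(2e-1)(|S|-1)$ for all $S$, then some set of disjoint edges covers $U$. For fixed $e$, Annamalai [11] finds such a set in polynomial time if $\tau(S)>2e(|S|-1)$ for all $S$.

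**Theorem 2.** *Suppose that $T$ has any number of sensitive values and is $D$-eligible with $D\ge W(2rK+r-1)$. For any QI-based distributions, it has an $r$-robust bucketization with groups of at most $rK+1$ tuples. For fixed $r$ and $K$, one can be found in polynomial time.*

**Proof.** Let $U$ and $V$ be the sensitive and neutral tuples. Take as edges all $r$-robust groups $Q\cup\{u\}$ with $u\in U$, $Q\subseteq V$ and $|Q|\le rK$. Add private dummy vertices to each edge so that $e=rK$. This does not change $\tau$, since a dummy can be replaced by a neutral tuple of the same edge.

If $Z$ meets every edge meeting $S$, then Lemma 3 shows that $Z$ blocks all of $S$. Lemma 2 gives $|Z|\ge2rK|S|$. Both cited results apply, and the unused neutral tuples become singletons. ∎

## 5 Lower Bounds

In this section there is one sensitive value. Theorems 3 to 5 hold for every family $\mathcal G$ with $W\ge2$. Call its maximal sets $\mathcal A_1,\dots,\mathcal A_W$.

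### 5.1 Grids

We identify tuples with points having $W$ coordinates. A *line in direction $k$* consists of the tuples with prescribed values in all coordinates other than $k$. We consider only nonempty lines.

**Lemma 4.** *QI values can be assigned so that, for every $k$, the $\mathcal A_k$-classes are exactly the lines in direction $k$.*

**Proof.** Let attribute $A$ record the coordinates $j$ for which $A\notin\mathcal A_j$. Then $\mathcal A_k$ records coordinate $j$ exactly when $\mathcal A_k\not\subseteq\mathcal A_j$. By maximality, this holds exactly when $j\ne k$. ∎

**Lemma 5.** *If $H_1,\dots,H_w$ are subsets of lines in $w$ distinct directions, then $|\bigcup_kH_k|\ge\sum_k|H_k|-(w-1)$.*

**Proof.** Form the bipartite graph that joins each index $k$ to the points of $H_k$. A cycle through $k$ would change coordinate $k$ exactly once, and so could not return to its starting point. The graph is therefore a forest, and it has fewer edges than vertices. ∎

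**Theorem 3.** *For every $D$, there is a $D$-eligible table with exact distributions in which every $r$-robust bucketization has a group of at least $(r-1)W+1$ tuples. No bucketization of this table passes the test used by ART.*

**Proof.** Take the grid $\{0,\dots,D\}^W$, with the origin as its only sensitive tuple. Under $\mathcal A_k$, only the $k$-th axis has positive odds. By (1), the group containing the origin needs $r-1$ further tuples on each axis.

ART accepts a group of $N$ tuples containing $x$ only if, under every attribute set, the largest and smallest values of $p(s:x)$ in the group satisfy
$$f_{\max}-f_{\min}\le\frac{(N-r)f_{\max}}{(r-1)f_{\max}/(1-f_{\max})+N-1}.$$
The right side is always less than $f_{\max}$, and it is negative for $N=1$. Any tuple other than the origin misses some axis. Including it makes $f_{\min}=0$ under the corresponding attribute set, so the inequality fails. ∎

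### 5.2 The Eligibility Threshold

**Theorem 4.** *If $D<(r-1)W^2$, there are a $D$-eligible table and QI-based distributions for which no $r$-robust bucketization exists.*

**Proof.** See the appendix. ∎

The construction extends Example 2 to a grid in $W$ dimensions. Its distributions are far from the table frequencies. For accurate knowledge we give the directions two different roles. Half of them supply competing patients, and the other half make each patient need many companions.

**Theorem 5.** *Let $\varepsilon>0$ and $D<(r-1)\lfloor W^2/4\rfloor$. There are arbitrarily large $D$-eligible tables with $\varepsilon$-accurate distributions in which every $r$-robust bucketization has a group of $\Omega(n)$ tuples. The implied constant depends only on $r$, $W$, $D$ and $\varepsilon$.*

**Proof.** See the appendix. ∎

| $r$ | $K=W$ | No solution possible if $D$ is below | $\Omega(n)$ group possible under $\varepsilon$-accuracy if $D$ is below | PEEL succeeds if $D$ is at least |
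|---|---|---|---|---|
| 2 | 2 | 4 | 1 | 10 |
| 2 | 10 | 100 | 25 | 210 |
| 10 | 5 | 225 | 54 | 295 |
| 10 | 10 | 900 | 225 | 1090 |

*Table 2: The bounds of Theorems 4, 5 and 1.*

Table 2 shows some values. Theorems 1 and 4 give a threshold of $\Theta(rW^2)$ whenever $K=O(W)$. For all $\lfloor q/2\rfloor$-subsets of $q$ attributes, it is $\Theta(r4^q/q)$. For all subsets of size at most $j$, where $1\le j\le q/3$, we have $K\le2W$, and it is $\Theta\big(r\binom qj^2\big)$.

### 5.3 Exact Frequencies

Theorem 5 uses tiny risks of many different magnitudes. The next construction needs only two levels of risk per attribute, and these are the actual table frequencies.

**Theorem 6.** *There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $\mathcal G$ consist of $K\ge K_0$ single attributes, and let $D\le c_0rK^2/\log K$. There are arbitrarily large $D$-eligible tables with exact distributions in which every $r$-robust bucketization has a group of $\Omega(n)$ tuples. The implied constant depends only on $r$, $K$ and $D$.*

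**Proof.** See the appendix. ∎

The conclusion cannot be strengthened to nonexistence, because exact knowledge permits a solution much earlier if groups may be large.

**Lemma 6.** *For any family of $K$ attribute sets, a $D$-eligible table with exact distributions has an $r$-robust bucketization if $D\ge\max(4r,16\ln 2K)$.*

**Proof.** Suppose that there are $\nu\ge1$ sensitive tuples. Under each attribute set, all odds are at most $1/D$, and the odds of the neutral tuples sum to $\nu$.

Place the neutral tuples independently and uniformly into $2\nu$ bins. By Chernoff's bound, a given bin has total odds below $1/4$ under a given attribute set with probability at most $e^{-D/16}\le1/(2K)$. Hence, in some outcome, at least $\nu$ bins have total odds at least $1/4$ under every attribute set. Add one sensitive tuple to each of $\nu$ such bins. By (1), every linkage probability is at most $4/D\le1/r$. ∎

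## 6 Related Work

The closest work is [1], from which we take the model and the requirement of protecting against many attribute sets. The companion paper [2] develops the formulation with one sensitive value and its complement, and selects attribute sets by sample size. Eligibility and small groups for $l$-diversity are treated in [3, 4]. We know of no earlier eligibility threshold or bound on group size for $r$-robustness over several attribute sets.

Other models also protect against several attacks at once. Li, Li and Zhang [5] consider adversaries with different amounts of distributional knowledge. Pei, Tao, Li and Xiao [6] study $k$-anonymity for several quasi-identifiers. Machanavajjhala, Gehrke and Götz [7] vary how firmly adversaries hold their priors. Attacks that learn from the release [2, 8] or exploit the algorithm [9] fall outside the model studied here.

Our general tools are standard. Peeling to a core goes back to Seidman [12], and assignment by earliest deadline to Jackson [13]. Asadpour, Feige and Saberi [14] applied Haxell's method to allocation problems. Theorem 6 uses the usual random construction of an unbalanced expander [15], and Lemma 6 uses random splitting as in vector covering [16].

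## 7 Conclusion

With one sensitive value, one neutral value and $K$ incomparable attribute sets, about $rK^2$ neutral tuples per sensitive tuple in each class are necessary and sufficient to guarantee $r$-robustness. Above this threshold, groups of about $rK$ tuples suffice, and this size can be necessary. The same order of rarity is needed to guarantee bounded groups under arbitrarily accurate knowledge.

Some gaps remain. Our bounds differ by a factor $O(\log K)$ for exact frequencies on single attributes, and by a factor $O(K/W)$ for families with nested sets. We do not know whether the factor two in Theorem 2 is needed. Tables that publish several distinct non-sensitive values are not covered.

## References

[1] R. C.-W. Wong, A. W.-C. Fu, K. Wang, Y. Xu, J. Pei and P. S. Yu. Anonymization with worst-case distribution-based background knowledge. arXiv:0909.1127, 2009.

[2] R. C.-W. Wong, A. W.-C. Fu, K. Wang, Y. Xu and P. S. Yu. Can the utility of anonymized data be used for privacy breaches? arXiv:0905.1755, 2009.

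[3] A. Machanavajjhala, J. Gehrke, D. Kifer and M. Venkitasubramaniam. $l$-diversity: Privacy beyond $k$-anonymity. ICDE, 2006.

[4] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. VLDB, 2006.

[5] T. Li, N. Li and J. Zhang. Modeling and integrating background knowledge in data anonymization. ICDE, 2009.

[6] J. Pei, Y. Tao, J. Li and X. Xiao. Privacy preserving publishing on multiple quasi-identifiers. ICDE, 2009.

[7] A. Machanavajjhala, J. Gehrke and M. Götz. Data publishing against realistic adversaries. VLDB, 2009.

[8] D. Kifer. Attacks on privacy and deFinetti's theorem. SIGMOD, 2009.

[9] X. Xiao, Y. Tao and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. ACM TODS, 2010.

[10] P. E. Haxell. A condition for matchability in hypergraphs. Graphs and Combinatorics, 1995.

[11] C. Annamalai. Finding perfect matchings in bipartite hypergraphs. arXiv:1509.07007, Theorem 1.3.

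[12] S. B. Seidman. Network structure and minimum degree. Social Networks, 1983.

[13] J. R. Jackson. Scheduling a production line to minimize maximum tardiness. Research report, UCLA, 1955.

[14] A. Asadpour, U. Feige and A. Saberi. Santa Claus meets hypergraph matchings. ACM Transactions on Algorithms, 2012.

[15] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. Bulletin of the AMS, 2006.

[16] N. Alon, Y. Azar, J. Csirik, L. Epstein, S. V. Sevastianov, A. P. A. Vestjens and G. J. Woeginger. On-line and off-line approximation algorithms for vector covering problems. Algorithmica, 1998.

## Appendix

### The table for Theorems 4 and 5

Fix a nonempty set $J\subseteq\{1,\dots,W\}$ and an integer $M\ge D^2$. Take disjoint alphabets $\Sigma_0,\Sigma_1,\Sigma_2$ of sizes $D,D,M$, and fix a symbol $*\in\Sigma_1$. The table consists of three kinds of points.

- *Base tuples* are the $D^W$ points of $\Sigma_0^W$. They are neutral.
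- *Sensitive tuples of direction $k$*, for $k\in J$, have $*$ in coordinate $k$ and all other coordinates in $\Sigma_0$. There are $|J|D^{W-1}$ sensitive tuples in all.
- *Padding tuples* have at least two coordinates outside $\Sigma_0$, of which at most one is in $\Sigma_2$. They are neutral.

Assign QI values by Lemma 4. For fixed $D$ and $W$, the table has $n=\Theta(M)$ tuples.

Call a line *inner* if its prescribed coordinates all lie in $\Sigma_0$, and *outer* otherwise. An inner line in direction $k$ consists of $D$ base tuples, together with one sensitive tuple if $k\in J$.

An outer line in direction $k$ has no base tuple. It contains the $D$ padding tuples whose $k$-th coordinate is in $\Sigma_1$. If it contains a sensitive tuple, then it has at most $D$ sensitive tuples, and it also contains the $M\ge D^2$ padding tuples whose $k$-th coordinate is in $\Sigma_2$. The table is therefore $D$-eligible.

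### Proof of Theorem 4

Take $J=\{1,\dots,W\}$ and $\eta=1/(rn^2)$. In each direction, give the inner lines the distinct odds $\eta,\eta^2,\dots,\eta^{D^{W-1}}$. Give every outer line the odds $\eta^{D^{W-1}+1}$. For the non-maximal attribute sets, use the table frequencies.

Let $L$ be an $r$-robust group with $c\ge1$ sensitive tuples. Suppose that $L$ meets an inner line in direction $k$. Let $\ell_k$ be the line of largest odds among those in direction $k$ that meet $L$, and call its odds $b$. The members of $L$ outside $\ell_k$ have total odds at most $n\eta b\le b/(rc)$. Lemma 1 gives
$$|L\cap\ell_k|\ge rc.\tag{2}$$

Apply this first to the direction of a sensitive member of $L$. An inner line has at most one sensitive tuple, so (2) shows that $L$ contains a base tuple. That tuple lies on an inner line in every direction. Hence (2) holds for all $k$.

By Lemma 5, the lines $\ell_1,\dots,\ell_W$ contain at least $Wrc-(W-1)$ members of $L$. At most $c$ of these are sensitive, and the rest are base tuples. The number of base tuples in $L$ is thus at least
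$$Wrc-(W-1)-c=c(r-1)W+(c-1)(W-1)\ge c(r-1)W.$$

Sum this over the groups of an $r$-robust bucketization. We obtain $D^W\ge(r-1)W\cdot WD^{W-1}$, that is, $D\ge(r-1)W^2$. This contradicts the hypothesis. ∎

### Proof of Theorem 5

Take $|J|=\lfloor W/2\rfloor$ and put $W'=\lceil W/2\rceil$. Let $\nu=|J|D^{W-1}$ be the number of sensitive tuples, and set
$$\gamma=\frac1{r\nu},\qquad \eta=\frac{\min(\varepsilon,\gamma/4)}{D^{W+1}},\qquad b_0=\frac{\eta^{D^W}}{D}.$$
None of these depends on $M$.

Number the base tuples from $1$ to $D^W$, and give the $i$-th the risk $\pi=\eta^i$. Put $\pi=1$ on sensitive tuples and $\pi=0$ on padding tuples. Define all distributions as class means of $\pi$. They are $\varepsilon$-accurate, since $D^W\eta\le\varepsilon$.

The odds satisfy the following bounds.

- An outer line has odds at most $D/M$.
- An inner line in a direction $k\in J$ has odds at least $1/D\ge b_0$.
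- An inner line in a direction $k\notin J$ has odds between $\eta^a/D\ge b_0$ and $2\eta^a$, where $a$ is the least number of a tuple on it. Different lines in that direction have different values of $a$.

Call a group *small* if it has at most $\gamma b_0M/(2D)$ tuples. In each direction, the members of a small group that lie on outer lines have total odds at most $\gamma b_0/2$.

Let $L$ be a small $r$-robust group with $c\ge1$ sensitive tuples, one of which has direction $k$. Note that $\gamma\le1/(rc)$. Apply Lemma 1 with $b=b_0$ to the members of $L$ on inner lines in direction $k$. There are at least $rc>c$ of them, so $L$ contains a base tuple.

Now take any direction $k\notin J$. Among the inner lines in that direction that meet $L$, choose the line $\ell_k$ with the least $a$, and put $b=\eta^a/D$. The other inner lines contribute total odds at most
$$D^W\cdot2\eta^{a+1}=2D^{W+1}\eta b\le\gamma b/2.$$
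The outer lines also contribute at most $\gamma b/2$. Lemma 1 gives $|L\cap\ell_k|\ge rc$.

These $W'$ lines contain only base tuples. By Lemma 5, the number of base tuples in $L$ is at least $W'(rc-1)+1\ge c(r-1)W'$.

If every group of an $r$-robust bucketization were small, summing would give $D^W\ge(r-1)W'\nu$. This says that $D\ge(r-1)\lfloor W^2/4\rfloor$, a contradiction. Some group therefore has more than $\gamma b_0M/(2D)=\Omega(n)$ tuples, and $M$ can be arbitrarily large. ∎

### Proof of Theorem 6

Put
$$h=\lfloor K/2\rfloor,\quad d=\lceil3\log_2h\rceil+2,\quad g=\lfloor h/d\rfloor,\quad N_0=\lfloor g/16\rfloor.$$
For large $K$ we have $N_0=\Theta(K/\log K)$, so it suffices to prove the theorem for $D\le rhN_0/4$.

Consider words of length $d$ over an alphabet of size $g$. A word *uses* the pair $(i,a)$ if it has letter $a$ in position $i$.

**Lemma 7.** *For large $K$ there is a list of $h^3$ words such that*

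*(a) every pair $(i,a)$ is used by at least $h^2$ entries, and*

*(b) for $1\le N\le N_0$, any $N$ entries together use more than $dN/2$ pairs.*

**Proof of Lemma 7.** Choose all letters independently and uniformly. The number of entries using a given pair is binomial with mean $h^3/g\ge2h^2$. By Chernoff's bound, (a) fails with probability at most $he^{-h^2/4}$.

If $N$ given entries violate (b), then at least $dN/2$ of their $dN$ letters repeat an earlier letter in the same position. Given the earlier letters, each repeat has probability at most $N/g\le1/16$. The violation therefore has probability at most $2^{dN}16^{-dN/2}=2^{-dN}$. So (b) fails with probability at most $\sum_{N\ge1}(h^32^{-d})^N\le1/3$. For large $K$, both properties hold with positive probability. ∎

*The table.* Create $\lfloor r/2\rfloor$ neutral tuples for each entry of the list. These $m=\lfloor r/2\rfloor h^3$ tuples form the *pool*. Define binary attributes as follows.

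- For each of the $dg\le h$ pairs $(i,a)$, attribute $B_{i,a}$ equals $1$ on the pool tuples whose word uses $(i,a)$, and on one new sensitive tuple $z_{i,a}$.
- For $k=1,\dots,h$, attribute $A_k$ equals $1$ on the whole pool, and on a set $S_k$ of $\lfloor m/D\rfloor$ new sensitive tuples.

All other attribute values are $0$, including those of any attributes left over. Finally, add $M$ neutral tuples that are $0$ on every attribute. Let $\nu$ be the number of sensitive tuples, which does not depend on $M$.

We have $D\le rh^2/64\le\lfloor r/2\rfloor h^2\le m$. By (a), every class with attribute value $1$ meets the requirement of Definition 2. The classes with value $0$ meet it when $M$ is large.

A class with value $1$ has odds at least $1/m$, and a class with value $0$ has odds at most $\nu/M$. Call a group *small* if it has at most $M/(rm\nu^2)$ tuples. Lemma 1, with $b=1/m$, gives the following property.

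> (∗) If a small $r$-robust group has $c\ge1$ sensitive tuples, then each attribute equals $1$ on either none or at least $rc$ of its members.

*Counting companions.* Let $L$ be a small $r$-robust group with $c$ sensitive tuples, of which $c'\ge1$ lie in $\bigcup_kS_k$. Let $Q$ be its set of pool tuples. Applying (∗) to an attribute $A_k$ with $L\cap S_k\neq\emptyset$ shows that $Q$ is nonempty.

Suppose that $Q$ comes from $N$ entries, which together use $\kappa$ pairs. Apply (∗) to the corresponding $\kappa$ attributes $B_{i,a}$. Each pool tuple is counted $d$ times, and each of the $c-c'$ tuples $z_{i,a}$ in $L$ is counted at most once. Therefore
$$d|Q|\ge\kappa rc-(c-c')\ge\kappa rc'.\tag{3}$$

If $N\le N_0$, then (b) gives $d|Q|\le dNr/2<\kappa r$, which contradicts (3). So $N>N_0$. Applying (b) to $N_0$ of these entries gives $\kappa>dN_0/2$, and (3) yields
$$|Q|>rc'N_0/2.$$

If every group of an $r$-robust bucketization were small, summing over the groups would give
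$$m>\frac{rN_0}{2}\,h\left\lfloor\frac mD\right\rfloor\ge\frac{rN_0hm}{4D}.$$
This contradicts $D\le rhN_0/4$. Some group therefore has more than $M/(rm\nu^2)$ tuples. Since $n=M+m+\nu$ and $M$ can be arbitrarily large, that group has $\Omega(n)$ tuples. ∎
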